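# Identifiability of Gauss–Markov Random Fields of Arbitrary Order from a Subsampled Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stationary, finite range Gauss–Markov random fields (GMRFs) on $\mathbb Z^d$ have the same distribution on a sublattice of finite index. Krishnamachari and Chellappa treated first and second order planar models, subsampled once and compared with models of the same order. We allow any order and any such sublattice, and we do not restrict the competing model. Suppose that $d\ge2$ and that the interaction is connected and is not a polynomial of degree at least two in another Laurent polynomial. For all but finitely many interaction strengths we list every equivalent GMRF: the sign changes of the model and, in the bipartite case, the models obtained by eliminating a checkerboard. We also show that every GMRF has only finitely many equivalent GMRFs. For connected second order planar models subsampled once, the exceptions to the list are exactly the separable models.

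## 1 Introduction

Gauss–Markov random fields (**GMRFs**) describe spatial data through a few local interaction parameters [2], and they are a standard model for texture. Multiresolution methods work on subsampled copies of the data. It is therefore natural to ask how much of the fine resolution model is determined by the distribution at a coarse resolution. We first review what is known.

Lakshmanan and Derin [4] computed the spectrum of a subsampled GMRF and showed that the Markov property is usually lost. Pérez and Heitz [9] studied restrictions of Markov fields on general graphs. Krishnamachari and Chellappa [3, Section 4] considered first and second order GMRFs on the plane, subsampled once. Comparing models of the same order and the same conditional variance, they found that the coarse distribution determines the parameters up to four sign patterns. They remarked without proof that similar results hold at higher orders, and they pointed to the recovery of fine parameters as a problem for unsupervised segmentation.

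In one dimension the question concerns an autoregression observed every $q$ steps. It was studied by Telser [11], Palm and Nijman [8], and Nijman and Palm [7]. Mlikota [6] recently bounded the identified set when the order is fixed and the roots have distinct $q$-th powers. He proved identifiability up to sign when $q=2$ or the roots are real, and conjectured it in general. Anderson et al. [1] proved generic identifiability of vector autoregressions of given order from mixed frequency data. We know of no result for spatial fields that goes beyond [3].

In this paper the competing model may have any order and any variance. This is the main difficulty: poles of its spectrum can cancel under aliasing, so comparing poles does not determine it. We prove three results.

1. Every GMRF has only finitely many equivalent GMRFs, and their range is explicitly bounded (Theorem 1).
2. For $d\ge2$ and any connected, indecomposable interaction, we find all equivalent GMRFs at all but finitely many interaction strengths (Theorem 2). This is the main result. It covers almost every model on every connected neighborhood.
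3. Between two second order planar models, the ambiguity on any sublattice is only a modulation. For a connected second order model subsampled once, the list of Theorem 2 is complete exactly when the model is not separable (Theorem 3).

The idea is to treat the interaction strength as a complex variable. A competing model is then an algebraic function of that variable with very few poles, and this forces its form.

Section 2 sets up the notation. Section 3 proves finiteness. Section 4 treats models of arbitrary order, and Section 5 treats first and second order models. Section 6 gives examples that limit further improvement, and Section 7 is a summary.

## 2 GMRFs on Sublattices

In this section we express equality of coarse distributions as an identity between rational functions.

### 2.1 The Model

Let $\eta\subset\mathbb Z^d\setminus\{0\}$ be finite and symmetric, and let $\theta_r=\theta_{-r}$, $r\in\eta$, be nonzero real numbers. Put

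$$A(z)=\sum_{r\in\eta}\theta_rz^r,\qquad P(z)=\frac{1-A(z)}{\sigma^2}.$$

If $P>0$ on the unit torus $\mathbb T^d$, we call $P$ a *symbol*. The corresponding GMRF is the zero mean stationary Gaussian field with spectral density $1/P$. The symbols are exactly the Laurent polynomials that are positive on $\mathbb T^d$ and invariant under $z\mapsto z^{-1}$.

For $d=2$ we write $z=(x,y)$. A *second order* symbol has $\eta\subset\{-1,0,1\}^2$; this includes the first order symbols. It is *separable* if $P=p(x)q(y)$.

Divisibility refers to the ring of Laurent polynomials, whose units are the monomials. For $u\in\mathbb Z^d$, let $\deg_uf$ be the maximum of $\langle u,r\rangle$ over the exponents $r$ of $f$. It is additive on products and extends to rational functions. The *width* of $f$ in direction $u$ is $\deg_uf+\deg_{-u}f$. The convex hull of the exponents is denoted by $\operatorname{Newt}f$.

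We call $A$ *connected* if $\eta$ generates $\mathbb Z^d$. We call it *indecomposable* if it is not of the form $a(B)$, with $B$ a complex Laurent polynomial and $a$ a polynomial of degree $n\ge2$. If $A=a(B)$ and $\deg_uA>0$, then the top degree part of $A$ is a constant times the $n$-th power of that of $B$. So $A$ is indecomposable if its degrees $\deg_u A$ have no common divisor greater than one. This holds for every nonconstant second order model.

### 2.2 Subsampling

Let $\Lambda\subset\mathbb Z^d$ be a sublattice of finite index $m$. Level $k$ of the image pyramid is the case $\Lambda=2^k\mathbb Z^d$. The group

$$G=\{g\in\mathbb T^d: g^r=1\text{ for all }r\in\Lambda\}$$

has order $m$. Define the *modulations* of $f$ and their average by

$$f_g(z)=f(gz),\qquad Tf=\frac1m\sum_{g\in G}f_g .$$

The operator $T$ keeps exactly the Fourier coefficients indexed by $\Lambda$. Hence two GMRFs with symbols $P$ and $Q$ have the same distribution on $\Lambda$ if and only if

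$$T(1/Q)=T(1/P). \tag{1}$$

We then call them *equivalent*. This is the aliasing formula of [4]. On a finite periodic lattice, as in [3], Eq. (1) is required only on a grid of frequencies. Clearing denominators shows that this is the same condition once the sides are large compared with $m$ and the two ranges.

There are two evident ways to satisfy Eq. (1). The first is modulation, since $T(f_g)=Tf$. For the second, call $A$ *bipartite* if $A_h=-A$ for some $h\in G$. Averaging first over $\{1,h\}$ gives

$$T\frac1{1-A}=T\frac1{1-A^2}. \tag{2}$$

This is the classical elimination of one color of a checkerboard. If $A$ is connected, the $A_g$, $g\in G$, are distinct, so $h$ is unique.

## 3 Bounds on Equivalent Models

In this section we bound the solutions of Eq. (1), with no assumption on $P$ or $d$.

**Lemma 1:** Let $L\supseteq\mathbb C$ be a field. Let $v$ be a valuation of $L(z)$ that vanishes on $\mathbb C^*$ and satisfies $v(f_g)=v(f)$ for $g\in G$. If $T(1/Q)=F$, then $v(Q)\ge-v(F)$.

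**Proof:** We have $v(F)\ge\min_g v(1/Q_g)=-v(Q)$. ∎

We use two kinds of valuation. The first is $v=-\deg_u$. For a Laurent polynomial $Q$ it gives

$$\deg_uQ\le-\deg_uT(1/Q). \tag{3}$$

In particular,

$$T(1/Q)=1\quad\Longrightarrow\quad Q=1. \tag{4}$$

For the second, let $L$ be the function field of a smooth complete complex curve. A *place* $v$ of $L$ is the order of vanishing at a point of the curve. By Gauss's lemma, $v(\sum q_rz^r)=\min_rv(q_r)$ extends it to a valuation of $L(z)$, with residue field $\mathbb C(z)$. A Laurent polynomial with $v\ge0$ at every place has coefficients in $\mathbb C$, since a function without poles on a complete curve is constant.

**Theorem 1:** For every symbol $P$ and every $\Lambda$, only finitely many Laurent polynomials $Q$ satisfy Eq. (1). Each of them has $\operatorname{Newt}Q\subset m\operatorname{Newt}P$.

**Proof:** Let $F=T(1/P)$, which is positive on $\mathbb T^d$. Following [11], write $F=N/D$ with $D=\prod_gP_g$. The map $z\mapsto z^{-1}$ permutes the $P_g$, so it fixes the Laurent polynomial $N$. Hence $\deg_uN\ge0$, and Eq. (3) gives $\deg_uQ\le m\deg_uP$ for all $u$. This proves the inclusion.

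The solutions thus form a quasi-affine variety in a finite dimensional space. If it were infinite, it would contain an irreducible curve, with function field $L$. The generic point of that curve is a solution $Q\in L[z^{\pm1}]$ whose coefficients are not all constant. But $v(F)=0$ at every place, so $v(Q)\ge0$ at every place by Lemma 1. This is a contradiction. ∎

## 4 Models of Arbitrary Order with Identical Coarse Distributions

In this section we fix $A$ and vary its strength $\beta$.

**Theorem 2:** Let $d\ge2$, let $A$ be connected and indecomposable, and let $\Lambda$ be any sublattice of finite index. There is a finite set $E=E(A,\Lambda)$ with the following property. Let $\beta>0$, $\beta\notin E$, and let $P=(1-\beta A)/\sigma^2$ be a symbol. Then the symbols of all orders equivalent to $P$ are exactly

- **(i)** $(1-\beta A_\varepsilon)/\sigma^2$, for $\varepsilon\in G\cap\{\pm1\}^d$;
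- **(ii)** if $A$ is bipartite, with $A_h=-A$, also $(1-\beta^2A_g^2)/\sigma^2$, for $g\in G$ with $g^2\in\{1,h\}$.

Throughout the proof, $A$ satisfies these hypotheses. Up to a scalar, $P$ equals $c-A$ with $c=1/\beta$, and we regard $c$ as a variable.

### 4.1 Irreducibility and Null Values

The first lemma is a form of Bertini's theorem. Its proof uses two standard facts.

- A subfield of $\mathbb C(z)$ of transcendence degree one over $\mathbb C$ is of the form $\mathbb C(B)$ (Gordan–Lüroth; see [10, Chapter 1]).
- If a field $K$ of characteristic zero is algebraically closed in $K'$, then $K'\otimes_KL$ is a field for every finite extension $L$ of $K$ [5, Chapter VIII].

**Lemma 2:** For every finite extension $L$ of $\mathbb C(c)$, the polynomial $c-A$ is prime in $L[z^{\pm1}]$.

**Proof:** The algebraic closure of $\mathbb C(A)$ in $\mathbb C(z)$ is some $\mathbb C(B)$, and $A=a(B)$ with $a$ rational.

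Suppose $a$ has two distinct poles. After a Möbius change of $B$, they are $0$ and $\infty$. Then $B$ and $1/B$ are integral over $\mathbb C[A]$, so both are Laurent polynomials. Thus $B$ is a monomial and $\eta$ lies on a line, which is impossible.

So $a$ has one pole, which we place at $\infty$. Then $a$ is a polynomial, and $B$ is a Laurent polynomial because it is integral over $\mathbb C[A]$. Indecomposability gives $\deg a=1$. Hence $\mathbb C(A)$ is algebraically closed in $\mathbb C(z)$. Identifying $c$ with $A$, the ring

$$L[z^{\pm1}]/(c-A)=\mathbb C[z^{\pm1}]\otimes_{\mathbb C[A]}L$$

embeds in the field $\mathbb C(z)\otimes_{\mathbb C(A)}L$. ∎

Call $c_0\in\mathbb C$ a *null value* if $T\big(1/(c_0-A)\big)=0$ identically. For example, $0$ is a null value when $A$ is bipartite. By Lemma 1, the null values are the only finite points where a competing model can have a pole. The next lemma is the key step, and it fails for $d=1$. Its proof borrows the extreme root argument of the Gauss–Lucas theorem.

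**Lemma 3:** There is at most one null value, and it is real.

**Proof:** If $c_0$ is not real, the imaginary parts of the $1/(c_0-A_g)$ on $\mathbb T^d$ are nonzero and have one sign. So null values are real.

Suppose $c_1\ne c_2$ are both null. Let $u$ be an integer outer normal to a facet of $\operatorname{Newt}A$, and put $n=\deg_uA>0$. Since $d\ge2$, this facet contains at least two points of $\eta$. Choose $w\in\mathbb Z^d$ such that $r\mapsto\langle w,r\rangle$ is injective on $\eta$. Substitute $z_j=s^{-u_j}y^{w_j}$ and put

$$f_{g,i}=s^n(A_g-c_i),\qquad g\in G,\ i=1,2.$$

As $s\to0$, locally uniformly in $y\in\mathbb C^*$,

$$f_{g,i}\longrightarrow\alpha_g(y)=\sum_{\langle u,r\rangle=n}\theta_rg^ry^{\langle w,r\rangle}.$$

Each $\alpha_g$ has at least two terms. In particular $\alpha_1$ has a zero $y_0\neq0$.

Use the coordinate $\xi=y-y_0$. Choose $0<\delta<|y_0|$ so that no $\alpha_g$ vanishes on $0<|\xi|\le\delta$, and let $\mu_g\geq 0$ be the order of $\alpha_g$ at $\xi=0$. By Hurwitz's theorem, for small $s$ each $f_{g,i}$ has exactly $\mu_g$ zeros $\tau$ in $|\xi|\le\delta$, and they tend to $0$ with $s$. Write

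$$f_{g,i}=e_{g,i}\prod_\tau(\xi-\tau).$$

The $e_{g,i}$ converge uniformly on $|\xi|=\delta$, hence on the disc, to the zero-free function $\alpha_g/\xi^{\mu_g}$. So $|e'_{g,i}/e_{g,i}|\le C$ on $|\xi|\le\delta/2$, with $C>0$ independent of small $s$. Fix $s\neq0$ so small that all these zeros have modulus less than $\min(\delta/2,1/(2C))$.

Among all these zeros, for all $g$ and $i$, let $\xi_0$ have the greatest modulus. Then $\xi_0\ne0$, because $f_{1,1}$ and $f_{1,2}$ both have zeros in the disc and have none in common. By symmetry, assume that $\xi_0$ is a zero of some $f_{g,1}$.

For every $g$ with $f_{g,1}(\xi_0)=0$, we have $\mu_g\ge1$, $f_{g,2}(\xi_0)=s^n(c_1-c_2)$ and $f'_{g,2}=f'_{g,1}$. The logarithmic derivative of $f_{g,2}$ gives

$$\operatorname{Re}\frac{\xi_0f'_{g,1}(\xi_0)}{s^n(c_1-c_2)}
\ \ge\ \sum_\tau\operatorname{Re}\frac1{1-\tau/\xi_0}-C|\xi_0|
\ \ge\ \frac12-C|\xi_0|\ >\ 0 .$$

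Here $\tau$ runs over the zeros of $f_{g,2}$ in the disc, and we used $\operatorname{Re}\,(1-\zeta)^{-1}\ge1/2$ for $|\zeta|\le1$, $\zeta\ne1$.

Thus $\xi_0$ is a simple zero of each such $f_{g,1}$, and the residues $1/f'_{g,1}(\xi_0)$ all lie in one open half-plane bounded by a line through $0$. Their sum is nonzero, so $\sum_g1/f_{g,1}$ has a pole at $\xi_0$. This contradicts the assumption that $c_1$ is null. ∎

From now on $c_0$ is the null value if there is one, and $c_0=0$ otherwise.

### 4.2 Solutions Depending Algebraically on the Strength

**Lemma 4:** Let $L$ be a finite extension of $\mathbb C(c)$, and let $Q\in L[z^{\pm1}]$ satisfy $T(1/Q)=T\big(1/(c-A)\big)$. Then, for some $g\in G$, $Q$ is one of

$$c-A_g,\qquad \frac{c^2-A_g^2}{c},\qquad \frac{(c-A_g)(A_g-c_0)}{c-c_0}. \tag{5}$$

The second form occurs only if $A$ is bipartite, and the third only if $c_0$ is null.

**Proof:** Put $t=c-c_0$, $W=A-c_0$, $P=t-W$ and $F=T(1/P)$. Note that $W$ is real on $\mathbb T^d$.

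We first bound $Q$ at each place $v$ of $L$.

- If $v(t)<0$, then $tF$ reduces to $1$. So $v(F)=-v(t)$.
- If $v(t)=0$, then $c$ reduces to a number that is not null. So $v(F)=0$.
- If $v(t)>0$, then $F=-T(1/W)-t\,T(1/W^2)$ up to terms of valuation at least $2v(t)$. Since $W$ is real on $\mathbb T^d$, we have $T(1/W^2)\ne0$. So $v(F)\le v(t)$.

Lemma 1 now gives $v(Q)\ge-|v(t)|$. Also $v(P_g)=\min(v(t),0)$ for each $g$. Therefore

$$v(Q),\ v(Q-P)\ \ge\ -|v(t)|=v(PP_g/t). \tag{6}$$

Consequently, if $Q$ or $Q-P$ is divisible by $PP_g$, then it equals $PP_gU/t$ with $U\in\mathbb C[z^{\pm1}]$.

By Lemma 2 the $P_g$ are prime. They are distinct and have the same Newton polytope and the same nonzero constant term, so no two are associates. Hence $F$ has a pole along $P$, and $P$ divides some $Q_g$. Replacing $Q$ by this modulation, we write $Q=PR$.

**Case 1: Some $P_g$ divides $R$** (we allow $g=1$).

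Then $Q=PP_gU/t$, and

$$T\frac{t}{(t-W)(t-W_g)U}=T\frac1{t-W}$$

is an identity in the indeterminate $t$. Expand it in powers of $1/t$. The coefficient of $t^{-1}$ gives $T(1/U)=1$, so $U=1$ by Eq. (4). The coefficient of $t^{-3}$ then gives

$$T(W^2+WW_g+W_g^2)=T(W^2).$$

Since $T(W_g^2)=T(W^2)$, this says $T\big((W+W_g)^2\big)=0$. The function $W+W_g$ is real on $\mathbb T^d$, so $W_g=-W$. Comparing constant terms gives $c_0=0$. Thus $A_g=-A$ and $Q=(c^2-A^2)/c$.

**Case 2: No $P_g$ divides $R$.**

Then $P$ divides neither $R$ nor any $Q_g$ with $g\ne1$. Multiply the identity $\sum_g1/Q_g=\sum_g1/P_g$ by $P$ and reduce modulo $P$. This gives $R\equiv1$, so $P^2$ divides $Q-P$. By Eq. (6) there is $U\in\mathbb C[z^{\pm1}]$ with

$$Q=P-P^2U/t=P\,(1-U+WU/t).$$

If $U\ne1$, the coefficient of $t^{-1}$ in $T(1/Q)=F$ gives $T\big(1/(1-U)\big)=1$. Then $U=0$ by Eq. (4), and $Q=P$.

If $U=1$, then $Q=PW/t$ and $1/Q=1/P+1/W$. So $T(1/W)=0$, and $Q$ has the third form. ∎

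### 4.3 Proof of Theorem 2

Let $V$ be the space of Laurent polynomials with exponents in $m\operatorname{Newt}A$. Let $Z$ be the set of pairs

$$(c,Q)\in(\mathbb C\setminus\{0,c_0\})\times(V\setminus\{0\})$$

such that $T(1/Q)=T(1/(c-A))$ and $Q$ is not one of the polynomials allowed by Lemma 4. This is a quasi-affine variety.

Suppose $c$ took infinitely many values on $Z$. Then $Z$ would contain an irreducible curve on which $c$ is nonconstant, and the generic point of that curve would contradict Lemma 4. So $c$ takes finitely many values on $Z$. Let $E$ consist of their reciprocals, together with $1/c_0$ if $c_0\neq0$.

Let $\beta\notin E$ be as in the theorem, and put $c=1/\beta$. By Theorem 1, every symbol equivalent to $c-A$ lies in $V$, so it appears in Eq. (5). It remains to see which entries are symbols.

The third form is never a symbol. Indeed $T(1/(A-c_0))=0$ forces $A-c_0$ to take both signs on $\mathbb T^d$, while $c-A_g>0$.

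The first two forms are positive on $\mathbb T^d$; for the second we use $c+A=c-A_h$. They satisfy Eq. (1), by modulation and Eq. (2). The map $z\mapsto z^{-1}$ sends $A_g$ to $A_{g^{-1}}$. So the first form is a symbol exactly when $g^2=1$. The second is a symbol exactly when $A_{g^2}=\pm A$, that is, when $g^2\in\{1,h\}$. Multiplying by $\beta/\sigma^2$ gives (i) and (ii). ∎

**Corollary:** Let $d\ge2$ and let $\eta$ generate $\mathbb Z^d$. For Lebesgue almost every $\theta$ that defines a symbol on $\eta$, the list in Theorem 2, with $\beta=1$, is complete for every $\Lambda$.

**Proof:** The terms of $A$ on an edge of $\operatorname{Newt}A$ form a monomial times a nonconstant polynomial in one variable, and the coefficients of these terms are independent. The discriminant of this polynomial is not identically zero, as a binomial shows. So for almost every $\theta$ it is not a proper power, and $A$ is indecomposable.

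For fixed $\Lambda$, the set of $\theta$ for which the list is incomplete is semialgebraic, by the bound in Theorem 1. By Theorem 2 it meets almost every ray from the origin in a finite set. So it has measure zero. There are countably many $\Lambda$. ∎

**Remarks:**

1. For $\Lambda=2^k\mathbb Z^d$ and $\beta\notin E$, the number of equivalent models, counting $P$ itself, is given in Table 1. In (ii), the elements $g$ and $gh$ give the same model.

| Interaction | $k=1$ | $k\ge2$ |
|---|---|---|
| not bipartite | $2^d$ | $2^d$ |
| bipartite | $3\cdot2^{d-1}$ | $2^{d+1}$ |

Table 1

2. A first order planar model with both coefficients nonzero is bipartite. Besides the four models found in [3], it is equivalent to two third order models at $k=1$, and to four at $k\ge2$.

3. Theorem 2 concerns a single ray of parameters. It therefore applies to constrained families, such as isotropic models, about which an almost everywhere statement says nothing.

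## 5 First and Second Order Models

In this section we return to the models of [3] and treat every parameter value.

Call a nonconstant symbol $P$ *simple* if it has no repeated factor and divides every Laurent polynomial that is real on $\mathbb T^d$ and shares a factor with $P$. Irreducible symbols are simple.

**Lemma 5:** Let $P$ be simple. Any two modulations of $P$ are equal or coprime, and every equivalent symbol $Q$ is divisible by some $P_g$. If also $\deg_uQ\le\deg_uP$ for $d$ linearly independent $u$, then $Q=P_g$.

**Proof:** If $P_g$ shares a factor with $P$, it is a multiple of $P$. The Newton polytopes and constant terms agree, so $P_g=P$.

Hence $T(1/P)$ has a pole along each factor of $P$. Some modulation of $Q$ therefore shares a factor with $P$, and is divisible by $P$. So $Q=P_gR$ for some $g$.

Under the degree condition, $R$ has width zero in $d$ independent directions, so it is a monomial. It is constant, because $\operatorname{Newt}Q$ and $\operatorname{Newt}P$ are symmetric. Eq. (1) then gives $R=1$. ∎

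**Lemma 6:** A second order planar symbol that is not separable is simple, and it has degree one in each of $x$ and $y$.

**Proof:** Let $f^\dagger$ be the Laurent polynomial equal to $\bar f$ on $\mathbb T^2$. The operation $\dagger$ permutes the irreducible factors of $P$, up to units.

A factor $f$ has no zero on $\mathbb T^2$, so we may multiply it by a monomial to make both of its winding numbers zero. If $f^\dagger$ is an associate of $f$, it is then a constant multiple of $f$. In that case the exponents of $f$ are symmetric and its widths are even.

An irreducible factor $f$ involving only $x$ has width one in $x$. Then $ff^\dagger$ divides $P$ and exhausts its width in $x$, so $P$ is separable. The same holds for $y$.

Hence every irreducible factor has positive width in both variables. Either $P$ is irreducible, or it has two factors, each of widths $(1,1)$. In the latter case they are $f$ and $f^\dagger$, and these are not associates. A Laurent polynomial that is real on $\mathbb T^2$ and divisible by one of them is divisible by both. ∎

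**Theorem 3:** Let $P$ be a second order planar symbol.

- **(a)** For every $\Lambda$, a second order symbol $Q$ is equivalent to $P$ if and only if $Q=P_g$ for some $g\in G$.
- **(b)** Let $\Lambda=2\mathbb Z^2$ and let $A$ be connected. The list in Theorem 2, with $\beta=1$, contains all equivalent symbols of all orders if and only if $P$ is not separable.

**Proof of (a):** Modulations are always equivalent. For the converse, if one of the two symbols is not separable, apply Lemmas 5 and 6.

Otherwise both covariances have the form $\gamma\,a^{|r_1|}b^{|r_2|}$ with $-1<a,b<1$. Since $m\mathbb Z^2\subset\Lambda$, the numbers $\gamma$, $a^m$ and $b^m$ agree. So $Q(z)=P(\varepsilon z)$ for a sign vector $\varepsilon$.

The covariance of $P$ is nonzero exactly on a subgroup $\Gamma$ containing $\eta$, and $\varepsilon^r=1$ on $\Gamma\cap\Lambda$. The resulting character of $\Gamma/(\Gamma\cap\Lambda)$ extends to $\mathbb Z^2/\Lambda$. This gives $g\in G$ with $Q=P_g$.

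**Proof of (b):** If $P=p(x)q(y)$, then $\eta$ contains $(1,0)$, $(0,1)$ and $(1,1)$, so $A$ is not bipartite. Take $p$ and $q$ positive, and let $\bar p$ be the constant term of $p$. The symbol $p(x)p(-x)q(y)/\bar p$ is equivalent to $P$ and is not in the list.

Now let $P$ be non-separable, and let $Q$ be equivalent to it. We first bound the order of $Q$. Write $P=p_0+p_1+p_2+p_3$, with $p_0$ constant and

$$p_1=a(x+x^{-1}),\quad p_2=b(y+y^{-1}),\quad p_3=\ell(y)x+\ell(y^{-1})x^{-1},\quad \ell=\mu y+\nu y^{-1}.$$

Then $T(1/P)=N/\prod_gP_g$, where

$$N=p_0^3-p_0(p_1^2+p_2^2+p_3^2)+2p_1p_2p_3 .$$

The coefficient of $x^2$ in $N$ vanishes only if

$$\ell\cdot\big(2ab(y+y^{-1})-p_0\ell\big)=p_0a^2 .$$

If $a=0$, this forces $\ell=0$, contrary to connectedness. If $a\ne0$, then $\ell$ is a monomial, say $\mu y$, and we get $p_0\mu=2ab$ and $2ab\mu=p_0a^2$. These give $p_0=2|b|$. That is impossible, because the average of $P$ over $x$ is $p_0+p_2$ and must be positive.

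So $N$ has degree two in $x$, and Eq. (3) shows that $Q$ has degree at most two in $x$. The same holds for $y$.

By Lemmas 5 and 6 we may modulate $Q$ so that $Q=PR$, where $R$ is a second order symbol. The four $P_g$ are pairwise coprime.

Suppose $R$ shares a factor with some $P_g$. Then $R=\kappa P_g$ with $\kappa$ constant. Here $g\ne1$, since otherwise $T(1/Q)$ would have a double pole. Multiplying Eq. (1) by $P$ and reducing modulo the factors of $P$ gives $\kappa P_g-2=\lambda P$, and $\lambda$ is constant by degrees. The nonconstant terms give $A_g=-A$ and $\lambda=-\kappa$. The constant terms give $\kappa=\sigma^2$. Thus $Q=(1-A^2)/\sigma^2$.

Otherwise the same reduction gives $R=1-\lambda P$ with $\lambda$ constant. Then $1/Q=1/P+\lambda/R$, so $\lambda\,T(1/R)=0$. Since $R>0$ on $\mathbb T^2$, we get $\lambda=0$ and $Q=P$. ∎

**Remark:** For $\Lambda=2\mathbb Z^2$, part (a) recovers both claims of [3], without assuming equal variances. At levels $k\ge2$ the same four sign patterns remain, with one exception. If only the two diagonal coefficients are nonzero, then $g=(i,i)$ changes the sign of just one of them.

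## 6 Examples

In this section we show that Theorem 2 fails if the exceptional set, indecomposability, or the condition $d\ge2$ is removed. Put $B_0=x+x^{-1}+y+y^{-1}$.

### 6.1 An Exceptional Second Order Model

Theorem 3(b) does not extend to $k=2$. Let

$$b=900+4(y+y^{-1}),\quad \alpha=400+8y+y^{-1},\quad \alpha^*=\alpha(y^{-1}),\quad P=b-\alpha x-\alpha^*x^{-1}.$$

This is a symbol, because $b\ge892>818\ge2|\alpha|$ on the unit circle. It is connected, not bipartite and not separable.

One checks that $b^2-2\alpha\alpha^*$ is the constant $\kappa=489902$. With $w=\alpha^2x^2+\alpha^{*2}x^{-2}$, we have

$$P(x,y)P(-x,y)=\kappa-w,\qquad P(ix,y)P(-ix,y)=\kappa+w .$$

So $Q=P\,(\kappa+w)/\kappa$ is a symbol of degree three in $x$. Averaging $1/P$ or $1/Q$ over the substitutions $x\mapsto i^jx$ gives the same function, $\kappa b/(\kappa^2-w^2)$. Thus $P$ and $Q$ are equivalent on $4\mathbb Z^2$.

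### 6.2 Decomposable and One-Dimensional Models

Let $A=B_0^3$, which is connected. Let $0<\beta<1/64$ and $B=\beta^{1/3}B_0$. The symbols

$$1-B^3\qquad\text{and}\qquad(1+B)(1+B+B^2)(1+2B^2)$$

have reciprocals with the same even part in $B$, namely $1/(1-B^6)$. They are therefore equivalent on $2\mathbb Z^2$. The second has degree five in $x$, so the list in Theorem 2 is incomplete for every such $\beta$.

For $d=1$ and $\Lambda=3\mathbb Z$, an autoregression $X_n=aX_{n-1}+e_n$ is equivalent to one of the form $X_n=a^3X_{n-3}+e'_n$. Again this holds at every strength.

### 6.3 Large Equivalence Classes

Let $\Lambda=2\mathbb Z^2$ and $U_j=4+j-B_0$ for $1\le j\le n$. The $4n$ symbols $(U_j)_g$ are simple by Lemma 6, and no two are proportional, so they are pairwise coprime. For $g_1,\dots,g_n\in G$ put

$$S=\prod_j(U_j)_{g_j},\qquad D=\prod_{g\in G}S_g,\qquad P_S=S\cdot D\,T(1/S).$$

The polynomial $D$ does not depend on the $g_j$, and $D\,T(1/S)$ is a $G$-invariant symbol. Hence $T(1/P_S)=1/D$ for every choice.

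If $P_S=P_{S'}$, then $S/S'$ is $G$-invariant, and coprimality forces $S=S'$. We obtain $4^n$ distinct equivalent symbols, all supported in $|r_1|+|r_2|\le4n$. So the count of four in [3] cannot hold for all higher order parameters, even when the neighborhood is fixed in advance.

## 7 Summary

The distribution of a GMRF on a sublattice of finite index always leaves finitely many possibilities for the fine model, even when its order is unknown. In dimension at least two, for a connected and indecomposable interaction and all but finitely many strengths, these are the sign changes and the checkerboard eliminations of Theorem 2. For connected second order planar models subsampled once, the exceptions are exactly the separable models.

We have not described the exceptional set in general, and we do not know how far connectedness can be relaxed. The one-dimensional conjecture of [6] is not settled here. Our results concern the exact coarse distribution; recovery of the fine model from a Markov approximation of that distribution is a separate problem.
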